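# TelescopeSketch: Unbiased Estimation of Any Function of a Few Item Frequencies with Near-Optimal Memory

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Count Sketch and WavingSketch estimate the frequency of a named item without bias. Top-k tasks ask for nonlinear functions of frequencies, and for these the bias returns. We determine the price of removing it.

We give one linear sketch that estimates, exactly without bias, any function of the frequencies of $r$ items named after the stream ends. Its variance is bounded by an explicit formula in the mixed differences of the function. The same formula is a lower bound for every one-pass algorithm with a fixed memory limit on arbitrary-order streams. Hence, with a memory overhead polynomial in $r$ and logarithmic factors, our variance on each input is at most the worst variance of any unbiased competitor on nearby inputs, plus a negligible term. For fixed $r$, we also determine up to logarithmic factors the best error for a sum over $M$ sites, allowing biased algorithms.

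The consequences for top-k are severe. Fix $r\ge2$ and $k\le r$. Consider streams of length at most $B$ over a universe of size between $B$ and $B^{O(1)}$, with a memory of $S$ bits between $\mathrm{polylog}\,B$ and $B/\mathrm{polylog}\,B$. The $k$-th largest frequency, clipped from below at $\lceil B/(r+1)\rceil$, has optimal unbiased variance $\tilde\Theta((B/S)^r)$. Its sum over $M\le(B/S)^r$ sites has optimal error $\tilde\Theta((B/S)M^{1-1/r})$.

## KEYWORDS

data stream mining, top-k item, unbiased estimation, lower bound

## 1 INTRODUCTION

### 1.1 Background and Motivation

Li et al. [1] designed WavingSketch to be both unbiased and generic. Unbiasedness matters when estimates are aggregated: over $M$ sites, independent unbiased errors grow like $\sqrt M$, while a bias grows like $M$. Genericity means that one design serves frequent items, heavy changes, persistent items and Super-Spreaders.

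These two goals are in tension. The unbiasedness theorem of [1] concerns the frequency of one item fixed in advance. The applications compare frequencies with a threshold, take absolute values, or select the largest ones, and none of these operations preserves expectations. Indeed, Section 3.2 of [1] notes that unbiasedness is not proved for the reported frequent items, and expects the bias to be small.

This leaves three questions. Which functions of frequencies can a small sketch estimate without bias? What is the least possible variance? Can the errors of top-k statistics be made to grow like $\sqrt M$?

### 1.2 Our Proposed Approach

We keep Count Sketches of nested random subsets of the items, as Indyk and Woodruff do [7]. The last subset contains one item, which is counted exactly. If an item survives to level $J$ and has estimates $Y_0,\dots,Y_J$, we estimate a function $\phi$ of its frequency by
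$$2^J\phi(Y_J)-\sum_{j<J}2^j\phi(Y_j).$$
This is the randomized telescoping sum of Monte Carlo simulation [11, 12]. For $r$ items we take the product of $r$ independent copies. We call the result TelescopeSketch.

Our main finding is that this rule is nearly optimal for every function and near every input. For a frequency vector $f$, let
$$N(h)=\sum_i\min\{1,f_i^2/h^2\}.$$
This is the number of counters that Count Sketch needs to detect a change of size $h$. Up to factors polynomial in $r$ and logarithms in the memory $S$, the best variance is
$$\max\ \big(\text{mixed difference of }\phi\text{ with steps }h_l,\ l\in T\big)^2\ \prod_{l\in T}\frac{N(h_l)}{S}.$$
The maximum is over sets $T$ of queried items and steps with $N(h_l)\ge S$.

The product is the important feature. The maximum of $r$ tied frequencies has a nonzero mixed difference of order $r$, so its variance pays the factor $N/S$ a total of $r$ times.

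For the lower bound, we hide each step $h_l$ in its own segment of the stream. Whatever state an algorithm starts from, it learns little in one segment, and these bounds multiply across segments.

### 1.3 Contributions

- We prove that TelescopeSketch is exactly unbiased for every function of $r$ frequencies, and we bound its variance (Theorems 5.1 and 5.3).
- We prove a matching lower bound, even against algorithms designed for one function and one neighborhood of inputs (Theorems 5.6 and 5.7). For fixed $r$, the bounds extend to sums over $M$ sites with no unbiasedness assumption.
- For constant $k$ and a constant heavy-hitter threshold, we find the optimal variance and aggregation error of the $k$-th largest frequency, up to logarithmic factors (Theorem 4.1). In general, $\sqrt M$ growth is impossible.
- We extend the upper bounds to heavy changes and both bounds to persistent items. We show that the upper bounds fail for Super-Spreaders.

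The lower bounds concern one pass, arbitrary arrival order, and a memory limit that holds in every execution. They do not apply to memory bounded only in expectation. The results are theoretical, and we have not optimized constants or logarithmic factors.

## 2 RELATED WORK

### 2.1 Unbiased Frequency Estimation

Count Sketch [2], Unbiased Space Saving [3] and WavingSketch [1] address linear functions of frequencies. The Double-Anonymous Sketch [4] separates selection from estimation, so that a selected item receives an unbiased estimate of its own frequency. The selected item need not have the correct rank, so this does not estimate the $k$-th largest frequency without bias.

### 2.2 Functions of Frequencies

There are two kinds of results.

**Sample-based:** Cohen and Kaplan [5, 6] derive optimal or competitive unbiased estimators for functions of several values, including the maximum. They compare estimators for a given sampling scheme. We compare against all algorithms with a given memory.

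**Sketch-based:** Universal sketches [7, 8, 9] approximate sums $\sum_i g(f_i)$ with constant probability. Lin et al. [10] obtain nearly unbiased estimates of particular nonlinear functions from truncated Taylor series. We know of no earlier characterization of the unbiased variance for arbitrary functions of several frequencies.

### 2.3 Removing Bias

Randomized telescoping is due to McLeish [11] and to Rhee and Glynn [12]. Products of telescoping sums, and their truncation, come from multi-index Monte Carlo [13]. Woodruff, Xie and Zhou [14] telescope over sketch accuracies to reduce bias in norm estimation. Gopalan et al. [15] study a different kind of debiasing in two-party estimation.

### 2.4 Lower Bounds

Our single-segment lemma adapts the information-theoretic analysis of multiparty disjointness [16, 17]. For equal frequencies and unit steps, our product bound is close to the parity bound of Ben-Aroya, Regev and de Wolf [18]. The exponent $1-1/r$ also occurs in Boolean Hidden Hypermatching [19]. Our bound covers all functions, frequency profiles and step sizes, which is what allows it to match one algorithm everywhere.

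## 3 THE TELESCOPESKETCH ALGORITHM

**Table 1: Symbols.**

| Notation | Meaning |
|---|---|
| $n=2^L\ge2$ | size of the universe |
| $X=\{0,\dots,m\}$ | range of each frequency |
| $\lambda$ | $\lceil\log_2(2nm)\rceil$ |
| $I=(i_1,\dots,i_r)$ | distinct queried items |
| $x=(f_{i_1},\dots,f_{i_r})$ | their frequencies |
| $\phi:X^r\to\mathbb R$ | queried function |
| $\omega$ | $\max\phi-\min\phi$ |
| $K\in\mathbb N$, $\eta\in(0,1)$ | accuracy parameters |

### 3.1 Data Structure

**Data Stream:** The stream has final frequency vector $f\in X^n$. The query $(I,\phi)$ arrives after the stream, and both are independent of the sketch's randomness.

**Basic Estimator:** A $(w,\gamma)$-estimator is a sketch that, for every frequency vector $g$ and item $i$, returns $Y\in X$ such that, for every integer $h\ge1$,
$$\sum_{c\ne i}\min\{1,g_c^2/h^2\}\le w\quad\Longrightarrow\quad\Pr[|Y-g_i|\ge h]\le\gamma.\tag{1}$$

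Count Sketch is such an estimator. Take a row of at least $8w$ counters with pairwise independent hashes and signs. Apply a union bound to the items of frequency at least $h$, and Chebyshev's inequality to the others. The row errs by $h$ or more with probability at most $1/8$. The median of $O(\log(1/\gamma))$ rows, clipped to $X$, therefore satisfies (1). It takes $O(w\lambda\log(1/\gamma))$ bits.

**Tower:** Identify the universe with the field $\mathbb F_{2^L}$, and draw $a\ne0$ and $b$ uniformly and independently. Let $A_j$ be the set of items $c$ for which the first $j$ bits of $ac+b$ are zero. Then $A_0$ is the universe and $A_L$ has exactly one item. Also
$$\Pr[i\in A_j]=2^{-j},\qquad\Pr[c\in A_j\mid i\in A_j]\le2^{-j}\quad(c\ne i).$$
Each level $j<L$ holds an independent basic estimator for the items of $A_j$. Level $L$ holds one exact counter.

**The Sketch:** TelescopeSketch consists of $r$ independent towers with
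$$w=800r\lambda^2K,\qquad\gamma=\frac{\eta}{800r\lambda^2(4n)^r}.$$
Including all hash functions, it takes $O\big(Kr^2\lambda^4(r\lambda+\log(1/\eta))\big)$ bits.

### 3.2 Operations of TelescopeSketch

**Insertion:** An update to item $c$ goes to every level containing $c$. In expectation this is fewer than two levels per tower. The sketch is linear, so it also supports deletions.

**Unbiased Estimation:** Tower $l$ handles item $i_l$. If level $j$ contains $i_l$, let $W_{l,j}=2^j$ and let $Y_{l,j}$ be that level's estimate. Otherwise set both to zero. Write $[y]$ for the unit mass at $y$, with $[Y_{l,-1}]$ read as the zero measure. Define the signed measures
$$\mu_{l,j}=W_{l,j}\big([Y_{l,j}]-[Y_{l,j-1}]\big).$$
For $\mathbf j\in\{0,\dots,L\}^r$, put $D_{\mathbf j}=\sum_{y\in X^r}\phi(y)\prod_l\mu_{l,j_l}(y_l)$. We report
$$Z=\sum_{\mathbf j}D_{\mathbf j}.$$

**Example:** Let $r=1$. Suppose the item lies in levels 0, 1 and 2 only, with estimates 103, 98 and 100. Then $Z=4\phi(100)-2\phi(98)-\phi(103)$. This value may lie outside the range of $\phi$.

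**Aggregation:** To estimate a sum over $M$ sites, each site keeps an independent sketch and contributes
$$Z_M=\sum_{\mathbf j:\ 2^{|\mathbf j|}\le M}D_{\mathbf j},\qquad|\mathbf j|=\sum_lj_l.$$

### 3.3 Measuring Accuracy

The function $N(h)=\sum_i\min\{1,f_i^2/h^2\}$ is nonincreasing and satisfies $N(h)\le4N(2h)$. The *resolution* $\sigma$ is the largest integer $h\ge1$ with $N(h)\ge K$, or $0$ if there is none.

For nonempty $T\subseteq[r]$ and $y\in X^T$, the mixed difference is
$$\Delta_T(y)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\phi(y_U,x_{[r]\setminus U}).$$
It vanishes if $y_l=x_l$ for some $l\in T$. Call $y$ *near* if $1\le|y_l-x_l|\le\sigma$ for all $l\in T$. For $1\le M\le\infty$, define
$$\mathcal V_M=\max_{T\ne\emptyset,\ y\text{ near}}\Delta_T(y)^2\,\min\Big\{M,\ \prod_{l\in T}\frac{N(|y_l-x_l|)}{K}\Big\},\tag{2}$$
where an empty maximum is zero. Section 5 shows that $\mathcal V_\infty$ governs the unbiased variance, and that $M\mathcal V_M$ governs the mean squared error over $M$ sites.

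**Competitors:** An *$S$-bit algorithm* makes one pass and has at most $2^S$ states between updates. It may use unlimited time, fresh coins and a free read-only random string. It may depend on $\phi$, and it learns $I$ at the end.

In an *$M$-site protocol*, each site runs an $S$-bit algorithm on its own stream, and the random string is shared. A coordinator sees this string, all final states and all queries. It estimates the sum of the $M$ answers by any rule.

## 4 APPLICATIONS

### 4.1 Finding Frequent Items

**Report:** For a threshold $\tau$, take $r=1$ and $\phi(x)=x\cdot\mathbf 1[x\ge\tau]$. List every item that has an estimate of at least $\tau$ on some level containing it, together with its value $Z$. Unlisted items have $Z=0$.

By Theorem 5.1, the expectation of the reported vector is exactly the vector of frequent items. By (4) below, with probability at least $1-\eta$ the list contains every item of frequency at least $\tau+\sigma$ and none below $\tau-\sigma$.

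**Top-k Query:** Ranking costs much more than thresholding. Let $f_{(k)}$ be the $k$-th largest frequency.

**Theorem 4.1.** *Fix $p\in\{1,2\}$ and integers $r\ge2$ and $1\le k\le r$. Let $B$ be large, with $m=B\le n\le B^{O(1)}$ and $\lambda^6\le S\le B/\lambda^2$. On insertion-only streams with $\sum_if_i^p\le B$, consider*
$$\Phi(f)=\max\{f_{(k)},\tau\},\qquad\tau=\lceil(B/(r+1))^{1/p}\rceil.$$
*Up to factors polylogarithmic in $B$:*

1. *The least worst-case variance of an unbiased $S$-bit algorithm for $\Phi$ is $(B/S)^r$.*
2. *For $M\le(B/S)^r$, the least worst-case root mean squared error of an $M$-site protocol for the sum of $\Phi$ is $(B/S)^{1/p}M^{1-1/(pr)}$.*

*Both lower bounds also hold for $f_{(k)}$ itself.*

The proof is in Appendix B.

**Analysis:** Take $p=1$, $r=3$ and $k=1$, so that only items filling a quarter of the stream matter. An unbiased estimate of the largest frequency needs $\tilde\Omega(B^{1/3})$ bits even to reach standard deviation $B$. With bias allowed, Misra–Gries [20] reaches error $\varepsilon B$ with $O(1/\varepsilon)$ counters.

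For $p=2$ and $r=2$, an unbiased estimate with variance $B$ needs $\tilde\Omega(\sqrt B)$ bits. For a named item, one signed counter achieves that variance.

### 4.2 Finding Heavy Changes

**Data Structure:** Subtract the sketches of the two periods, built with the same hash functions. This gives a sketch of $f'-f''$. Sections 5.1 and 5.2 hold unchanged with $X=\{-m,\dots,m\}$.

**Analysis:** For $r=1$ and $\phi(x)=|x|$, we have $\mathcal V_\infty\le\max_hh^2N(h)/K\le\|f'-f''\|_2^2/K$. So the absolute change of any item has an exactly unbiased estimate with variance at most $\|f'-f''\|_2^2/K+\eta m^2$.

### 4.3 Finding Persistent Items

**Problem Statement:** An insertion-only stream is divided into at most $nm$ consecutive windows. The persistency $f_i\le m$ is the number of windows that contain $i$.

The solution in [1] removes duplicates with a Bloom filter, whose size must grow with the number of distinct items in a window. We avoid this filter.

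**Lemma 4.2.** *Persistency has a $(w,\gamma)$-estimator of $O(w\lambda^5\log(1/\gamma))$ bits, for $\gamma\le1/2$.*

The proof is in Appendix C.

**Analysis:** Our upper bounds use only property (1) and an exact count of one item. They therefore hold for persistency, with $O(\lambda^4)$ times more memory. The lower bounds transfer by giving each insertion its own window, which costs the simulated algorithm $\lambda$ extra bits for the window index. Thus formula (2) governs persistency as well.

### 4.4 Finding Super-Spreaders

Genericity stops at this task. We use a standard trace-norm argument.

**Lemma 4.3.** *Suppose a stream has a first part determined by $P\subseteq[d]$ and a second part determined by $Q\subseteq[d]$. Every unbiased $S$-bit algorithm for $\mathbf 1[P\cap Q=\emptyset]$ has worst-case variance $V\ge(5/4)^d2^{-S}-1$.*

*Proof.* The target matrix is the $d$-th tensor power of $\begin{pmatrix}1&1\\1&0\end{pmatrix}$, so its trace norm is $5^{d/2}$. For each fixed random string, the matrix of expected outputs has rank at most $2^S$. Its trace norm is thus at most $2^{S/2}$ times its Frobenius norm. Averaging over the string gives $5^{d/2}\le2^{S/2}2^d\sqrt{V+1}$. □

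Let a single source contact the destinations outside $P$, and then those outside $Q$. It reaches all $d$ destinations exactly when $P\cap Q=\emptyset$. With one source we have $N\le1$, so (2) is zero for $K\ge2$. Yet the variance for this event is exponential in $d$ when $S\le d/4$.

The lemma also explains the threshold in Theorem 4.1. Insert $P$, then $Q$, then one extra item. The largest frequency is $2-\mathbf 1[P\cap Q=\emptyset]$. Without a threshold, it therefore has no unbiased estimate with $o(n)$ memory and $2^{o(n)}$ variance.

## 5 MATHEMATICAL ANALYSIS

We prove unbiasedness in Section 5.1 and bound the error in Section 5.2. Section 5.3 gives the lower bound, and Section 5.4 combines the two.

### 5.1 Proof of Unbiasedness

Let $P_{l,j}$ be the law of $Y_{l,j}$ given that level $j$ contains $i_l$. For nonempty $T$ and $\mathbf j\in\{0,\dots,L\}^T$, put
$$\mathcal E(T,\mathbf j)=\sum_{y\in X^T}\Delta_T(y)^2\prod_{l\in T}P_{l,j_l}(y_l).$$

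**Theorem 5.1.** *For every $f$, $I$ and $\phi$, we have $\mathbb EZ=\phi(x)$ and*
$$\operatorname{Var}Z=\sum_{T\ne\emptyset}\ \sum_{\mathbf j\in\{0,\dots,L-1\}^T}2^{|\mathbf j|}\,\mathcal E(T,\mathbf j).$$

*Proof.* Put $c_{l,j}=W_{l,j}-W_{l,j+1}$. Since $W_{l,0}=1$ and level $L$ is exact, summation by parts gives
$$\sum_j\mu_{l,j}=[x_l]+\sum_{j<L}c_{l,j}\big([Y_{l,j}]-[x_l]\big).$$
Multiplying over $l$,
$$Z=\phi(x)+\sum_{T\ne\emptyset}\ \sum_{\mathbf j\in\{0,\dots,L-1\}^T}\Delta_T\big((Y_{l,j_l})_{l\in T}\big)\prod_{l\in T}c_{l,j_l}.\tag{3}$$

Condition on all randomness except bits $j+1,\dots,L$ of $b$ in tower $l$. This fixes $Y_{l,0},\dots,Y_{l,j}$, the earlier coefficients $c_{l,j'}$, and $W_{l,j}$. Bit $j+1$ then makes $c_{l,j}=\pm W_{l,j}$ with a fair sign. Hence every term of the double sum has mean zero.

Two different terms differ in some tower, where one uses a level $j$ and the other uses a lower level or none. The same conditioning shows that they are orthogonal. Finally, the term indexed by $(T,\mathbf j)$ has second moment $4^{|\mathbf j|}2^{-|\mathbf j|}\mathcal E(T,\mathbf j)$. □

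### 5.2 Variance and Error Bound

**Lemma 5.2.** *Let $\theta=1/(100r\lambda)$. For all $T$, $\mathbf j$ and $1\le M\le\infty$,*
$$\mathcal E(T,\mathbf j)\le\mathcal V_M\big(M^{-1}+\theta^{|T|}2^{-|\mathbf j|}\big)+\eta n^{-r}\omega^2.$$

*Proof.* Condition on level $j$ containing $i_l$. The sum in (1) for that level is always at most $N(h)$, and its mean is at most $2^{-j}N(h)$. Since $N(\sigma+1)<K\le w$,
$$P_{l,j}\{y:|y-x_l|>\sigma\}\le\gamma.\tag{4}$$
For $1\le h\le\sigma$, Markov's inequality and $\gamma\le K/(nw)$ give
$$P_{l,j}\{y:|y-x_l|\ge h\}\le2^{-j}N(h)/w+\gamma\le2^{1-j}N(h)/w.$$

Split the values with $1\le|y-x_l|\le\sigma$ into at most $\lambda$ ranges $h\le|y-x_l|<2h$, with $h$ a power of two. On each range, $N(|y-x_l|)\ge N(h)/4$. Therefore
$$\sum_{y:\,1\le|y-x_l|\le\sigma}P_{l,j}(y)\,\frac{K}{N(|y-x_l|)}\le\frac{8\lambda K}{w}\,2^{-j}=\theta2^{-j}.\tag{5}$$

For near $y$, definition (2) gives
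$$\Delta_T(y)^2\le\mathcal V_M\Big(M^{-1}+\prod_{l\in T}\frac K{N(|y_l-x_l|)}\Big).$$
Summing with (5) yields the first term of the claim. Any other $y$ with $\Delta_T(y)\ne0$ has a coordinate farther than $\sigma$ from $x$. By (4), these contribute at most $r\gamma4^r\omega^2\le\eta n^{-r}\omega^2$. □

**Theorem 5.3.** $\operatorname{Var}Z\le\mathcal V_\infty/90+\eta\omega^2$.

*Proof.* Substitute Lemma 5.2 with $M=\infty$ into Theorem 5.1. The coefficient of $\mathcal V_\infty$ is $(1+L\theta)^r-1\le e^{1/100}-1<1/90$. The weights $2^{|\mathbf j|}$ sum to less than $n^r$. □

**Theorem 5.4.** *For finite $M$,*
$$\operatorname{Var}Z_M+M\big(\mathbb EZ_M-\phi(x)\big)^2\le2(2\lambda)^{2r}(\mathcal V_M+\eta\omega^2).$$
*The mean squared error of the sum over $M$ sites is at most the sum of these bounds over the sites.*

*Proof.* Write $\nu_{l,j}=[Y_{l,j}]-[x_l]$. Then $\mu_{l,0}=[x_l]+\nu_{l,0}$, and $\mu_{l,j}=W_{l,j}(\nu_{l,j}-\nu_{l,j-1})$ for $j\ge1$. So $D_{\mathbf j}$ expands into $2^r$ terms. One term of $D_{\mathbf 0}$ is $\phi(x)$. Every other term has the form
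$$\pm\Delta_T\big((Y_{l,j'_l})_{l\in T}\big)\prod_lW_{l,j_l},$$
where $T$ is nonempty and contains the support of $\mathbf j$, and $j'_l\in\{j_l,j_l-1\}$.

Conditioning on survival for one more level does not change the law of an estimate. Hence this term has second moment $2^{|\mathbf j|}\mathcal E(T,\mathbf j')$ and squared mean at most $\mathcal E(T,\mathbf j')$. Since $2\theta\le1$, Lemma 5.2 gives
$$\mathcal E(T,\mathbf j')\le\mathcal V_M(M^{-1}+2^{-|\mathbf j|})+\eta n^{-r}\omega^2.$$

A retained term has $2^{|\mathbf j|}\le\min\{M,n^r\}$, so its second moment is at most $2\mathcal V_M+\eta\omega^2$. An omitted term has $M<2^{|\mathbf j|}\le n^r$, so $M$ times its squared mean obeys the same bound. Because $Z$ is unbiased, the omitted terms account for all the bias of $Z_M$. There are at most $(2\lambda)^r$ terms, and the triangle inequality proves the first claim.

For the second claim, variances add over the sites, and the biases $b_s$ satisfy $(\sum_sb_s)^2\le M\sum_sb_s^2$. □

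### 5.3 Lower Bound

The first step hides one bit in a segment of the stream. Its proof is in Appendix A.

**Lemma 5.5.** *Let $C$ be a nonempty set of items, and let $1\le d\le h$ be integers. There are a fair bit $z$, side information $G$ that is independent of $z$ and names an item $i\in C$, and a random insertion-only segment over $C$, with these properties.*

1. *Item $i$ occurs exactly $zh$ times, and every other item occurs at most $d$ times.*
2. *For every $S$-bit algorithm, fixed random string and initial state, the state $s$ after the segment satisfies*
$$\mathbb E\Big[\big(\mathbb E[(-1)^z\mid G,s]\big)^2\Big]\le\frac{120\,h^2S}{d^2|C|}.$$

**Theorem 5.6.** *Let $K=10^4r^2\lambda S$. Fix $f$, $I$, $\phi$, a nonempty $T$ and a near $y\in X^T$, and put $h_l=|y_l-x_l|$. Call an insertion-only input* hard *if it arises from $(f,I)$ by replacing some $x_l$, $l\in T$, by $y_l$, lowering unqueried frequencies, and renaming items. Suppose an $M$-site protocol has mean squared error at most $R$ whenever all sites have hard inputs. Then*
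$$\frac RM\ge\frac{\Delta_T(y)^2}{90}\min\Big\{4^{-r}M,\ \prod_{l\in T}\frac{N(h_l)}K\Big\}.$$

*Proof.* **Step 1: Build the stream.** Sort the unqueried items by frequency and deal them cyclically into $r$ groups. For any $h$, the contributions of two groups to $N(h)$ differ by at most 1, and the queried items contribute at most $r$. So for $l\in T$, group $l$ contributes at least $N(h_l)/r-2\ge N(h_l)/(2r)$ to $N(h_l)$.

Round each positive $\min\{f_c,h_l\}$ down to a power of two. This loses at most a factor 4 in the contribution and leaves at most $\lambda$ values. Hence there is $d_l\le h_l$ such that the number $n_l$ of items in group $l$ with frequency at least $d_l$ satisfies
$$n_ld_l^2/h_l^2\ge N(h_l)/(8r\lambda).$$

Apply Lemma 5.5 to these items together with $i_l$. We obtain a bit $z_l$, side information $G_l$ and a named item $i'_l$. The bound in the lemma is at most
$$\frac{960r\lambda S}{N(h_l)}\le\delta_l:=\frac K{10rN(h_l)}\le\frac1{10r}.$$

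Concatenate independent segments for $l\in T$. Then append $\min\{x_l,y_l\}$ copies of $i'_l$ for each $l\in T$, and $x_l$ copies of $i'_l:=i_l$ for each $l\notin T$. The query is $(i'_1,\dots,i'_r)$. Exchanging the names $i_l$ and $i'_l$ shows that this input is hard.

The correct answer is a function $\psi(z)$ of $z\in\{0,1\}^T$. Expand it in the characters $\chi_U(z)=\prod_{l\in U}(-1)^{z_l}$. Then
$$|\hat\psi(T)|=2^{-|T|}|\Delta_T(y)|,\qquad v:=\operatorname{Var}\psi=\sum_{U\ne\emptyset}\hat\psi(U)^2.$$

**Step 2: Multiply the bounds.** Fix the random string. A site's *view* consists of all $G_l$ and its states at the ends of the segments. Given the view, its final state and query are independent of $z$.

The joint probability of $z$ and the view is a product with one factor per segment, and factor $l$ involves no bit other than $z_l$. So the bits are independent given the view. Moreover, the conditional mean $\beta_l$ of $(-1)^{z_l}$ depends only on $G_l$ and the states before and after segment $l$.

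Given the earlier part of the view, Lemma 5.5 bounds the mean of $\beta_l^2$ by $\delta_l$. Thus $\beta_U:=\mathbb E[\chi_U\mid\text{view}]=\prod_{l\in U}\beta_l$ satisfies, for $U\ne\emptyset$,
$$\mathbb E\beta_U=0,\qquad\mathbb E\beta_U^2\le\delta_U:=\prod_{l\in U}\delta_l.$$

**Step 3: Tilt one parity.** Give the sites independent inputs of this form. Let $\Theta$ be the true sum and $\hat\Theta$ the output. Fix $U\ne\emptyset$ and set $\alpha=\min\{1,(M\delta_U)^{-1/2}\}$. Compare uniform bits with bits that have density $1+\alpha\chi_U$ at every site. This change moves the mean of $\Theta$ by $M\alpha\hat\psi(U)$.

The likelihood ratio of the random string and the views is $\Lambda=\prod_s(1+\alpha\beta_U^{(s)})$. The sites are independent given the string, and $M\alpha^2\delta_U\le1$. Hence
$$\operatorname{Var}\Lambda\le(1+\alpha^2\delta_U)^M-1\le2M\alpha^2\delta_U.$$

The mean of $\hat\Theta$ moves by $\operatorname{Cov}(\Lambda,\hat\Theta)$. Under uniform bits, the standard deviation of $\hat\Theta$ is at most $\sqrt R+\sqrt{Mv}$. Under both distributions, the means of $\hat\Theta$ and $\Theta$ differ by at most $\sqrt R$. As in the Hammersley–Chapman–Robbins bound, Cauchy–Schwarz now gives
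$$M\alpha|\hat\psi(U)|\le2\sqrt R+\sqrt{2M\alpha^2\delta_U}\,\big(\sqrt R+\sqrt{Mv}\big).$$
Dividing by $M\alpha$ and squaring,
$$\hat\psi(U)^2\le\frac{24R}M\max\{M^{-1},\delta_U\}+4\delta_Uv.\tag{6}$$

**Step 4: Eliminate $v$.** We have $\sum_{U\ne\emptyset}\delta_U\le e^{1/10}-1<1/8$. Summing (6) over $U$ gives
$$v\le\frac{48R}M\Big(\frac{2^{|T|}}M+\frac18\Big).$$
Substitute this into (6) for $U=T$, and use $2^{|T|}\delta_T\le1/5$. We obtain
$$\hat\psi(T)^2\le\frac{90R}M\max\{M^{-1},\delta_T\}.$$
The theorem follows because $\hat\psi(T)^2=4^{-|T|}\Delta_T(y)^2$ and $4\delta_l\le K/N(h_l)$. □

### 5.4 Optimality

No bound can hold at a single input, since an algorithm could simply output the answer for that input. We therefore compare on a neighborhood. A *neighbor* of $(f,I)$ is an insertion-only input, in any order, obtained by changing each queried frequency by at most $\sigma$ within $X$, lowering other frequencies, and renaming items.

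**Theorem 5.7 (Main Theorem).** *Let $K=10^4r^2\lambda S$, so that TelescopeSketch uses $O\big(Sr^4\lambda^5(r\lambda+\log(1/\eta))\big)$ bits. The following hold for every $f$, $I$ and $\phi$.*

1. *If some $S$-bit algorithm is unbiased with variance at most $V$ on all neighbors of $(f,I)$, then $V\ge\mathcal V_\infty/90$. Consequently, on $(f,I)$,*
$$\mathbb EZ=\phi(x),\qquad\operatorname{Var}Z\le V+\eta\omega^2.$$
2. *If some $M$-site protocol with $S$ bits per site has mean squared error at most $R$ whenever all sites hold neighbors, then $R\ge M\mathcal V_M/(90\cdot4^r)$. Consequently, when all sites hold $(f,I)$, TelescopeSketch has mean squared error at most $180(4\lambda)^{2r}(R+M\eta\omega^2)$.*

*Proof.* Hard inputs are neighbors. Part 2 follows from Theorem 5.6, maximized over $(T,y)$, together with Theorem 5.4.

For Part 1, run independent copies of the algorithm at $M$ sites and add their outputs. This protocol has mean squared error at most $MV$. Letting $M\to\infty$ in Theorem 5.6 gives $V\ge\mathcal V_\infty/90$. Now apply Theorems 5.1 and 5.3. □

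## 6 CONCLUSION

One linear sketch estimates every function of a few item frequencies without bias. Up to an overhead polynomial in $r$ and logarithms, no one-pass algorithm with a fixed memory limit does better throughout the neighborhood of any input. The variance is determined by how many frequencies interact, and at what scale. In top-k statistics, all nearly tied items interact. Their bias is therefore expensive to remove, and in the worst case no choice of sketch makes their aggregated error grow like $\sqrt M$.

## A PROOF OF LEMMA 5.5

Let $H^2(P,Q)=1-\sum_s\sqrt{P(s)Q(s)}$. We use one fact from [16]: if $\xi$ is a fair bit and $s$ has law $P^\xi$, then the mutual information in bits satisfies $\mathrm I(\xi;s)\ge H^2(P^0,P^1)$.

**Construction.** Let $t=\lceil h/d\rceil\le2h/d$, and write $h=a_1+\dots+a_t$ with integers $1\le a_j\le d$. Choose $i\in C$ uniformly. Give every other item $c$ an independent uniform phase $\pi_c\in[t]$ and an independent fair bit $\xi_c$. Put $\xi_i=z$ and $G=(i,(\pi_c)_{c\ne i})$.

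Phase $j$ visits $i$ and the items with $\pi_c=j$, in increasing order of name. It inserts $a_j$ copies of each visited item whose bit is 1. Property 1 follows.

Given $G$ and $z$, the states $s_0,\dots,s_t$ at the phase boundaries form a Markov chain with kernels $Q_j^z$. Put
$$H_j^2=H^2\big(Q_j^0(s_{j-1},\cdot),Q_j^1(s_{j-1},\cdot)\big),\qquad\Sigma=\sum_j\mathbb E[H_j^2\mid G,z=0].$$

**Each phase reveals little.** Consider a reference experiment with no special item, in which every $c\in C$ has its own phase and bit. Given $\pi$ and $s_{j-1}$, the bits of phase $j$ are independent and fair. Their conditional mutual informations with $s_j$ therefore sum to at most $S$.

Now condition on $\pi_c=j$, which has probability $1/t$. The other phases and $s_{j-1}$ have the same law as in the real experiment with $i=c$ and $z=0$. Given these and $\xi_c$, the law of $s_j$ is $Q_j^{\xi_c}(s_{j-1},\cdot)$. Hence
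$$\frac1t\sum_{c\in C}\mathbb E[H_j^2\mid i=c,z=0]\le S.$$
Summing over $j$ gives $\mathbb E\Sigma\le t^2S/|C|$.

**Combining the phases.** We need a Hellinger chain inequality of the kind proved in [17], and we include a proof. Fix $G$, and let $\Pi^z$ be the law of the whole path. Take expectations under $\Pi^0$, and put
$$u_j=\sqrt{Q_j^1(s_{j-1},s_j)/Q_j^0(s_{j-1},s_j)}-1.$$
Given the past, $u_j$ has mean $-H_j^2$ and second moment at most $2H_j^2$. Let $U_1=\sum_ju_j$ and $U_2=\sum_ju_j^2$. Then $\mathbb EU_1=-\Sigma$ and $\mathbb EU_2\le2\Sigma$.

Let $F$ be the event that some $u_j<-1/2$. By Markov's inequality, $\Pr F\le8\Sigma$. Outside $F$, we have $\prod_j(1+u_j)\ge e^{U_1-U_2}\ge1+U_1-U_2$. On $F$, the product is nonnegative. So in all cases
$$1-\prod_j(1+u_j)\le-U_1+U_2+\mathbf 1_F(1+U_1).$$

The martingale sum $\sum_j(u_j+H_j^2)$ is at least $U_1$ and has second moment at most $2\Sigma$. Cauchy–Schwarz therefore gives $\mathbb E[\mathbf 1_FU_1]\le4\Sigma$. It follows that
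$$H^2(\Pi^0,\Pi^1)=\mathbb E\Big[1-\prod_j(1+u_j)\Big]\le15\Sigma.$$

**Conclusion.** Given $G$, the conditional mean of $(-1)^z$ given the path has second moment
$$\frac12\sum\frac{(\Pi^0-\Pi^1)^2}{\Pi^0+\Pi^1}\le2H^2(\Pi^0,\Pi^1)\le30\Sigma.$$
Keeping only the last state cannot increase this quantity. Averaging over $G$ gives at most $30t^2S/|C|\le120h^2S/(d^2|C|)$. □

## B PROOF OF THEOREM 4.1

Implicit constants may depend on $r$. We use the inclusion–exclusion identity
$$\mathbf 1[u\ge k]=\sum_{t=k}^r(-1)^{t-k}\binom{t-1}{k-1}\binom ut,\qquad u\in\{0,\dots,r\}.\tag{7}$$

**Upper bounds.** At most $r$ frequencies exceed $\tau$. Apply (7) to the number of frequencies that are at least $v$, and sum over integers $v>\tau$. This gives
$$\Phi(f)=\tau+\sum_{t=k}^r(-1)^{t-k}\binom{t-1}{k-1}\sum_{|I|=t}\Big(\min_{i\in I}f_i-\tau\Big)_+.$$

Estimate every summand from the same sketch, padding $I$ with ignored items. Take $\eta=(n^rm)^{-2}$ and $K=\Theta(S/\lambda^5)$, so that the sketch fits in $S$ bits. With $Z$, the total is unbiased by linearity. Both the standard deviation and $\sqrt{\text{variance}+M\cdot\text{bias}^2}$ obey the triangle inequality, so we may bound the summands separately.

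Since $N(h)\le B/h^p$, we have $\sigma\le(B/K)^{1/p}\le\tau/2$ for large $B$. A summand involving an item of frequency at most $\tau/2$ thus has $\mathcal V_M=0$. Only $O(1)$ items exceed $\tau/2$, so only $O(1)$ summands have $\mathcal V_M>0$. The $\eta$ terms of all summands together contribute $\tilde O(1)$.

Each summand is 1-Lipschitz in every coordinate. For near $y$, let $h=\min_l|y_l-x_l|$ and $u=B/(Kh^p)\in[1,B/K]$. Then $|\Delta_T(y)|\le2^rh$, and the product in (2) is at most $u^r$. Hence
$$\mathcal V_M\le4^r(B/K)^{2/p}\max_{1\le u\le B/K}u^{-2/p}\min\{M,u^r\}.$$
Because $r\ge2/p$, this yields
$$\mathcal V_\infty\le4^r(B/K)^r,\qquad\mathcal V_M\le4^r(B/K)^{2/p}M^{1-2/(pr)}.$$
Theorems 5.3 and 5.4 give the two upper bounds.

**Lower bounds.** Let $K=10^4r^2\lambda S$ and $\rho=B/(4rK)$. For large $B$ we have $\rho\ge1$. Take an integer $1\le h\le\rho^{1/p}$, so that $h=o(\tau)$.

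Let $f$ have $r$ queried items of frequency $\tau$, and $\lfloor B/(4rh^p)\rfloor$ other items of frequency $h$. Then $N(h)/K\ge\rho/h^p\ge1$. Take $T=[r]$ and $y_l=\tau+h$, which is near.

Every hard input has $p$-th moment at most $r(\tau+h)^p+B/(4r)\le B$. On these inputs, both $\Phi$ and $f_{(k)}$ equal the $k$-th largest queried frequency. By (7), the mixed difference of this function has absolute value $h\binom{r-1}{k-1}\ge h$. Theorem 5.6 gives
$$R=\Omega\big(Mh^2\min\{M,(\rho/h^p)^r\}\big).$$

For Part 1, take $h=1$, use $R\le MV$ for independent copies, and let $M\to\infty$. This gives $V=\Omega(\rho^r)$.

For Part 2, if $M\le\rho^r$, take $h=\lfloor(\rho/M^{1/r})^{1/p}\rfloor$. This gives $\sqrt R=\Omega(\rho^{1/p}M^{1-1/(pr)})$. If $\rho^r<M\le(B/S)^r$, then $M$ is within a polylogarithmic factor of $\rho^r$, and $h=1$ gives the claim. □

## C PROOF OF LEMMA 4.2

We use sample-and-hold [21]. Letting records of similar age compete for space follows [22].

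**Data Structure:** Fix a rate $q\in\{1,1/2,\dots,2^{-\lambda}\}$. Mark each (item, window) pair with probability $q$, pairwise independently. A record starts when an item appears in a window where it is marked. While the record is kept, it counts the windows containing that item. It stores the last such window in order to ignore duplicates.

Build a binary tree with at most $\lambda$ levels over the windows, padding with empty ones, and put $w'=512\lambda^2w$. A leaf keeps records for the first $w'$ distinct marked items in its window. When both children of a node have ended, merge their lists. Keep the older record of any repeated item, and then keep the $w'$ records with the largest counts. Only $O(\lambda)$ lists exist at any time.

**Report:** Return the count of $i$ at the root, or zero if it has no record. This is never an overestimate. Take the maximum over all rates and over $\lceil\log_2(1/\gamma)\rceil$ independent repetitions. The total memory is $O(w\lambda^5\log(1/\gamma))$ bits.

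**Analysis:** Let $g$ be the persistency vector, and let $h$ satisfy the hypothesis of (1). We may assume $g_i\ge h$. Take $q=1$ if $h\le8$, and $q\in[4/h,8/h]$ otherwise. By Chebyshev's inequality, with probability at least $3/4$, one of the first $h$ windows containing $i$ is marked for $i$.

For a node $J$, let $g_c(J)$ count the windows of $J$ that contain $c$. Let $o$ be a window of $J$ containing $i$, and let $u$ count the windows of $J$ from $o$ onward that contain $i$. Call $(o,J)$ *bad* if $(i,o)$ is marked and at least $w'$ other items $c$ have both a marked appearance in $J$ and $g_c(J)\ge u$. If no pair is bad, the record from the first marked appearance of $i$ reaches the root.

At most $w$ other items have $g_c\ge h$. Call the remaining other items *light*. They satisfy $\sum g_c^2\le wh^2$. Given that $(i,o)$ is marked, the expected number of light items meeting both conditions is at most $q\sum_{c\text{ light}}g_c(J)^2/u$. A bad pair needs at least $w'/2$ of them, so
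$$\Pr[(o,J)\text{ is bad}]\le\frac{2q^2}{w'u}\sum_{c\text{ light}}g_c(J)^2.$$

For each $J$ we have $\sum_o1/u\le\lambda$, and for each $c$ we have $\sum_Jg_c(J)^2\le\lambda g_c^2$. So some pair is bad with probability at most $2q^2\lambda^2wh^2/w'\le1/4$.

Each repetition therefore returns at least $g_i-h+1$ with probability at least $1/2$. Taking the maximum over the repetitions proves (1). □
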